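\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{define}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Minimax-Optimal Per-Segment Regret of Thompson Sampling for Unknown Dynamic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thompson sampling (TS) controls an unknown system by acting optimally for a random draw from the posterior. Zheng, Shi, Shi and Wang applied it to control laws in a convex hull of basis functions, and bounded the regret of a segment by a constant plus a transient whose rate is not explicit. This work determines the best possible rate. Suppose that the system has $m$ inputs, a segment has $K$ steps, and each input is a convex combination of $N+1$ basis functions. Let $d=m\min\{K,N\}$. For bounded Lipschitz costs and every prior, TS followed by a rounding step has Bayesian regret of order $\min\{(N/t)^{1/(d+2)},t^{-1/(d+4)}\}$ in every segment $t$, up to logarithmic factors, relative to the best law in the hull. The state dimension does not enter, and the dynamics need not be continuous. A matching lower bound holds for all learning strategies, already for linear state feedback. With added probing segments, the learned cost function enters any prescribed neighborhood of the true one at an explicit exponential rate. The regret results are extended to infinite-dimensional function spaces and to the setting without a prior.
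\end{abstract}

\begin{IEEEkeywords}
Learning-based Control, Thompson Sampling, Minimax Regret
\end{IEEEkeywords}

\section{Introduction}
A robot or an industrial process that is tuned during operation pays for every experiment in closed-loop performance. Active learning control therefore has to choose controllers that are both informative and good. A user of such a method needs to know how good the controller currently in operation is, and how many experiments a prescribed accuracy requires.

Thompson sampling (TS) makes this choice by drawing a model from the posterior and applying the controller that is optimal for it. Under identifiability conditions, exponential learning rates are available for finite and continuous parameter sets \cite{kim,banjevic}. Without such conditions, the usual guarantees concern the Bayesian regret summed over time \cite{rvr14,rvr16,dong}, including for nonparametric rewards \cite{grant} and Gaussian process dynamics \cite{flynn}. Asymptotic convergence of the selected actions is studied in \cite{kalkanli}. A bound on the sum does not give the corresponding bound for an individual segment.

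Zheng, Shi, Shi and Wang \cite{zheng} proposed to run TS in a function space. They decompose an initial control law into $2^n$ basis functions, where $n$ is the state dimension, and search the convex hull under a Lipschitz condition on the cost. Their Theorem~2 states exponential convergence to some neighborhood of the true reward function, under an identifiability condition and a variance condition. Their Theorem~3 bounds the regret in segment $t$ by an expression of the form
\begin{equation}\label{eq:old}
C_{\rm nbhd}+C_{\rm par}+Ce^{-\epsilon_Lt}.
\end{equation}
The first two terms come from the neighborhood and the parameterization, and do not decrease with $t$. The exponent $\epsilon_L$ is not expressed through the problem data.

Other methods give vanishing average regret. Treating the weights of the $N+1$ basis functions of each of the $m$ inputs as the arm of a Lipschitz bandit \cite{ksu,potfer} gives the worst-case rate $t^{-1/(mN+2)}$, where $N$ can be $2^n-1$. Discretizing the state gives $t^{-1/(n+m+2)}$ and needs regularity in the state \cite{sinclair}. With finitely many inputs, one trajectory can be used to evaluate many controllers \cite{kmn,jia}. For segments of one step, the problem is a contextual bandit with continuous actions \cite{klsz,cggg}. For policy classes of entropy $\varepsilon^{-p}$, the recent work \cite{eldowa} lists $t^{-1/(m+p+2)}$ as the best known average regret, and does not list it as optimal.

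Two difficulties stand between these results and a sharp version of \eqref{eq:old}. First, a fresh posterior draw has to be evaluated on trajectories that were produced by other controllers and unknown dynamics. Second, the usual lower bounds \cite{seldin,klsz} place independent search problems at many states. They require control laws that take unrelated values at these states, whereas a convex hull permits only small independent variations.

The contributions are the following.
\begin{enumerate}
\item With probing segments, the sampled cost function converges uniformly to every prescribed neighborhood of the true one, at an explicit exponential rate and without identifiability conditions (Theorem~\ref{thm:conv}).
\item Without probing, TS has vanishing regret in every segment and for every prior (Theorem~\ref{thm:regret}). For the hull of \cite{zheng}, the bound is $O((n/t)^{1/(mK+4)})$ for segments of length $K$. No term like $C_{\rm nbhd}$ remains, and the parameterization error can also be removed (Corollary~\ref{cor:all}).
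\item The rate of Theorem~\ref{thm:regret} is optimal up to logarithms for all $m$, $K$ and $N$ (Theorem~\ref{thm:lower}). The optimal exponent for function spaces of entropy $\varepsilon^{-p}$ is obtained as well (Corollary~\ref{cor:p}).
\end{enumerate}
The last two items are the main results. An upper bound on the \emph{cumulative} regret alone could be assembled from \cite{kmn,auer} and a covering argument, and is not claimed as new. The algorithm differs from that of \cite{zheng}: it uses the Bayes posterior given the observed trajectories, and it rounds the selected law.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} contains the main results, Section~\ref{sec:ext} gives extensions, and Section~\ref{sec:concl} concludes.

\noindent\textbf{Notation:} Logarithms are natural, $s_+=\max\{s,0\}$, and $|\cdot|_1$ is the $\ell_1$-norm. For a probability measure $\nu$ on the state space and $g=(g_1,\ldots,g_m)$, let $\|g\|^2=\frac1m\sum_i\int g_i^2\,d\nu$ and $\|g\|_\infty=\sup_x\max_i|g_i(x)|$, so that $\|g\|\le\|g\|_\infty$. The mean of a function $Y$ under a distribution $\mu$ is $\langle\mu,Y\rangle$, and $D_{\rm KL}$ is the Kullback--Leibler divergence.

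\section{Problem Formulation}\label{sec:problem}
Within a segment, the system evolves as
\begin{equation}\label{eq:sys}
x(k+1)=f_\theta(x(k),u(k),v(k)),\qquad k=0,\ldots,K-1,
\end{equation}
with state in a Borel set $\mathcal X\subset\mathbb R^n$ and input in $\mathcal U=[-1,1]^m$. The unknown index $\theta$ lies in a standard Borel space $\Theta$. It determines, in a jointly measurable way, both $f_\theta$ and the law of $\bar v=(x(0),v(0),\ldots,v(K-1))$. Given $\theta$, each segment uses an independent copy of $\bar v$. The components of $\bar v$ may be dependent.

The learner observes the trajectory $\tau=(x(0),u(0),\ldots,u(K-1),x(K))$ and pays a known measurable cost $c(\tau)\in[0,1]$. A normalized quadratic cost on a bounded state space is an example. A control law is a measurable map $g:\mathcal X\to\mathcal U$, and $J_\theta(g)$ is the expected cost under $u(k)=g(x(k))$. A class $\G$ of control laws and a measure $\nu$ are given.

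\begin{assumption}\label{as:lip}
$|J_\theta(g)-J_\theta(g')|\le L\|g-g'\|$ for all $\theta$ and all $g,g'\in\G$.
\end{assumption}
\begin{assumption}\label{as:input}
$|J_\theta(g)-J_\theta(g')|\le L\|g-g'\|_\infty$ for all $\theta$, all $g\in\G$ and all control laws $g'$.
\end{assumption}
\begin{assumption}\label{as:opt}
$J_\theta$ has a minimizer $g^*_\theta$ in $\G$, and $(\theta,x)\mapsto g^*_\theta(x)$ is measurable.
\end{assumption}

\begin{rem}
Assumption~\ref{as:lip} is the Lipschitz condition of \cite{zheng}. Assumption~\ref{as:input} and the bounds on the input and on the realized cost are additional. Assumption~\ref{as:input} says that small input errors change the cost only slightly. It is automatic if the inequality of Assumption~\ref{as:lip} holds for all control laws. By induction on $k$, it also holds with a suitable $L$ when $f_\theta$, $c$ and the members of $\G$ are uniformly Lipschitz. Remark~\ref{rem:without} gives the result without it.
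\end{rem}

Let $\theta$ be drawn from a prior, and let $\tau_t$ be the trajectory of segment $t=1,2,\ldots$ The regret of that segment is
\begin{equation}
R_t=\E[c(\tau_t)-J_\theta(g^*_\theta)].
\end{equation}
If the segment uses the control law $g_t$, then $R_t=\E[J_\theta(g_t)-J_\theta(g_\theta^*)]$. Three questions are considered.
\begin{enumerate}
\item How fast can the function $J_\theta$ be learned?
\item How fast does $R_t$ decrease under TS?
\item Can any other strategy do better?
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
\subsection{Consistent Trajectories}
Write $\tau_g$ for the trajectory that $g$ generates from $(\theta,\bar v)$.
\begin{define}
A law $g$ is consistent with a trajectory $\tau$, written $g\sim\tau$, if $g(x(k))=u(k)$ for all $k<K$. A finite set $\Pi$ of laws has width at most $Z$ if $\{\tau_g:g\in\Pi\}$ has at most $Z$ elements for every $(\theta,\bar v)$.
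\end{define}
The width is a variant of the spanning capacity of \cite{jia}. The next lemma is the importance sampling principle of \cite{kmn}.

\begin{lemma}\label{lem:is}
Fix $\theta$. Let $\Pi$ have width at most $Z$, let $\mu$ be a distribution on $\Pi$, and put $P(\tau)=\mu\{g:g\sim\tau\}$. Let $\tau$ be generated by a law drawn from $\mu$ independently of $\bar v$. Then, for $g\in\Pi$ and measurable $\varphi\ge0$,
\[
\E[\one\{g\sim\tau\}\varphi(\tau)]=\E[P(\tau_g)\varphi(\tau_g)],\qquad \E[1/P(\tau)]\le Z.
\]
\end{lemma}
\begin{proof}
Fix $\bar v$. Induction on $k$ shows that $g\sim\tau_{g'}$ if and only if $\tau_g=\tau_{g'}$. Thus $\Pi$ splits into at most $Z$ classes, and $P(\tau_g)$ is the probability of drawing the class of $g$. This gives the identity. Each class of positive probability contributes $1$ to the mean of $1/P(\tau)$.
\end{proof}

\subsection{Thompson Sampling}
Let $\F_t$ be the $\sigma$-field of the learner's draws and observations before segment $t$. TS draws $\theta_t$ from the law of $\theta$ given $\F_t$, using fresh randomness. As in \cite{rvr14}, every bounded function $\varphi_t$ on $\Theta$ that is determined by $\F_t$ satisfies
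\begin{equation}\label{eq:ts}
\E\varphi_t(\theta_t)=\E\varphi_t(\theta).
\end{equation}

\section{Main Results}\label{sec:main}
This section has five parts. The first two describe the rounding of control laws and the algorithm. The other three answer the questions of Section~\ref{sec:problem} in order.

\subsection{Parameterization of Controllers}
For $N\ge1$ and measurable basis functions $\phi_{i,l}:\mathcal X\to[-1,1]$, let
\begin{equation}\label{eq:hull}
\G=\G_1\times\cdots\times\G_m,\qquad \G_i={\rm conv}\{\phi_{i,0},\ldots,\phi_{i,N}\}.
\end{equation}
In \cite{zheng}, the basis functions are the scaled anchored components of an initial control law, so $N+1\le2^n$. Define
\[
d=m\min\{K,N\},\qquad H(B)=m\min\{N\log(3B),\,B^2\log(N+1)\}.
\]

\begin{prop}\label{prop:net}
Let Assumptions \ref{as:lip} and \ref{as:input} hold. For every integer $B\ge1$ there are a set $\Pi_B$ of laws, of width at most $(3B)^d$ and with $\log|\Pi_B|\le H(B)$, and a rounding map $g\mapsto[g]_B$ from $\G$ to $\Pi_B$, such that
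\begin{equation}\label{eq:round}
|J_\theta([g]_B)-J_\theta(g)|\le 2L/B\qquad\text{for all }\theta\in\Theta,\ g\in\G.
\end{equation}
\end{prop}
\begin{proof}
The set $\G_i$ lies in the unit ball of $\mathcal L_2(\nu)$ and in an affine space of dimension at most $N$. By comparison of volumes, a maximal $1/B$-separated subset has at most $(2B+1)^N\le(3B)^N$ points, and it is a $1/B$-net.

A second net comes from Maurey's argument \cite{barron}. Given $g_i\in\G_i$, draw $B^2$ basis functions independently according to its weights. Their average has mean square distance at most $1/B^2$ from $g_i$. Hence the at most $(N+1)^{B^2}$ averages form a $1/B$-net.

Take the smaller net for each $i$ and form the product. Let $[g]_B$ be obtained by moving $g$ to the first nearest point of this product and then quantizing each input to the midpoints of $B$ equal subintervals of $[-1,1]$. Each step changes the cost by at most $L/B$. Let $\Pi_B$ be the quantized product net. For fixed $(\theta,\bar v)$, a trajectory is determined by its inputs, so the width is at most $\min\{B^{mK},|\Pi_B|\}\le(3B)^d$.
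\end{proof}

\subsection{TS-based Learning Algorithm}
Stage $j=0,1,\ldots$ consists of the segments $2^j\le t<2^{j+1}$. Its resolution $B_j$ is the largest integer $B\ge1$ with
\begin{equation}\label{eq:B}
(3B)^{d+2}H(B)\le2^j,
\end{equation}
and $B_j=1$ if there is none. The sequence $B_j$ is nondecreasing.

\begin{algorithm}[h]
\caption{TS with rounding.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a prior on $\Theta$;
\FOR{$t=1,2,\ldots$}
\STATE Draw $\theta_t$ from the posterior and compute $g^*_{\theta_t}$;
\STATE Apply $g_t=[g^*_{\theta_t}]_{B_j}$ for one segment, where $j=\lfloor\log_2t\rfloor$;
\STATE Condition the posterior on the trajectory $\tau_t$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} needs neither $L$ nor the total number of segments. It does not temper the posterior, force exploration or discard data.

\subsection{Convergence Analysis of the Learning Process}
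TS collects little data on poor controllers. To learn $J_\theta$ on all of $\G$, this subsection adds \emph{probing segments} of resolution $B$. If $K\le N$, such a segment applies independent uniform inputs from the quantization grid. If $K>N$, it applies a uniformly drawn member of $\Pi_B$.

\begin{thm}\label{thm:conv}
Let Assumptions \ref{as:lip} and \ref{as:input} hold. Suppose that $q\ge1$ segments before $t$, fixed in advance, are probing segments of resolution $B$, and that the others are arbitrary. Then, for every prior,
\begin{equation}\label{eq:conv}
\PP\Big(\sup_{g\in\G}|J_{\theta_t}(g)-J_\theta(g)|>\frac{4L+2}{B}\Big)\le4\exp\Big(H(B)-\frac{3q}{(3B)^{d+2}}\Big).
\end{equation}
\end{thm}
\begin{proof}
Put $Z=(3B)^d$. Let $P=B^{-mK}$ if $K\le N$, and otherwise let $P$ be as in Lemma~\ref{lem:is} with $\mu$ uniform. Given $(\theta,\bar v)$, a probing segment reproduces $\tau_g$, $g\in\Pi_B$, with probability $P(\tau_g)\ge1/Z$. Given $\theta$, the variable $c(\tau)\one\{g\sim\tau\}/P(\tau)$ therefore lies in $[0,Z]$ and has mean $J_\theta(g)$ and variance at most $Z$. Let $\hat J(g)$ be its average over the probing segments. Bernstein's inequality gives
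\[
\PP\Big(\max_{g\in\Pi_B}|\hat J(g)-J_\theta(g)|>\frac1B\Big)\le2e^{H(B)}\exp\Big(-\frac{3q}{8ZB^2}\Big).
\]
By \eqref{eq:ts}, the same bound holds with $\theta_t$ in place of $\theta$. Outside these two events, $|J_{\theta_t}-J_\theta|\le2/B$ on $\Pi_B$. Now apply \eqref{eq:round} to both functions and use $8ZB^2\le(3B)^{d+2}$.
\end{proof}

The left side of \eqref{eq:conv} is the expected posterior mass outside a neighborhood of $J_\theta$ whose radius can be chosen freely. If $q/t\to\lambda>0$, Markov's inequality and the Borel--Cantelli lemma show that this mass is almost surely eventually below $e^{-\epsilon_Lt}$, for every $\epsilon_L<3\lambda/(3B)^{d+2}$. Probing thus replaces the two conditions of \cite[Theorem~2]{zheng}. It is not used in the rest of this work.

\subsection{Analysis of Control Regret}
The next lemma bounds the regret of a single posterior draw. The idea is to construct an estimate from the data that does not substantially overrate any controller and does not substantially underrate the target controller. By \eqref{eq:ts}, a posterior draw has the same expected estimate as the target. The estimate is of the implicit exploration type \cite{neu} and appears only in the proof.

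\begin{lemma}\label{lem:last}
Let $\Pi$ have width at most $Z$, let $\log|\Pi|\le H$ with $H>0$, and let $A:\Theta\to\Pi$ be measurable. Let $I$ be a fixed set of $q\ge1$ segments before $t$, and suppose that $A(\theta_s)$ is applied in each segment $s\in I$. Then
\[
\E[J_\theta(A(\theta_t))-J_\theta(A(\theta))]\le\sqrt{8ZH/q}.
\]
\end{lemma}
\begin{proof}
Put $A^*=A(\theta)$ and $V_\theta=1-J_\theta$. Let $\mu_s$ be the law of $A^*$ given $\F_s$, and let $P_s(\tau)=\mu_s\{g:g\sim\tau\}$. Given $(\theta,\F_s)$, the controller of segment $s\in I$ has law $\mu_s$, so Lemma~\ref{lem:is} applies. For $\gamma>0$ define
\[
Y_s(g)=\frac{\one\{g\sim\tau_s\}}{P_s(\tau_s)+\gamma},\qquad \hat V(g)=\sum_{s\in I}(1-c(\tau_s))Y_s(g).
\]

\noindent\textbf{Step 1: no controller is overrated.} For $r\in[0,1]$ and $P>0$, the inequality $\log(1+z)\ge z/(1+z/2)$ for $z\ge0$ gives $2\gamma r/(P+\gamma)\le\log(1+2\gamma r/P)$, as in \cite{neu}. With Lemma~\ref{lem:is}, this yields
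\[
\E\big[e^{2\gamma(1-c(\tau_s))Y_s(g)}\,\big|\,\theta,\F_s\big]\le1+2\gamma V_\theta(g)\le e^{2\gamma V_\theta(g)}.
\]
Hence $\E\exp(2\gamma(\hat V(g)-qV_\theta(g)))\le1$ for each $g$. Summing over $\Pi$ and using Jensen's inequality gives $\E\max_g(\hat V(g)-qV_\theta(g))\le H/(2\gamma)$. Since $\hat V$ is determined by $\F_t$, identity \eqref{eq:ts} implies
\begin{equation}\label{eq:s1}
q\,\E V_\theta(A(\theta_t))\ge\E\hat V(A(\theta_t))-\frac H{2\gamma}=\E\hat V(A^*)-\frac H{2\gamma}.
\end{equation}

\noindent\textbf{Step 2: the estimate at the target.} The law $A^*$ is a function of $\theta$, so Lemma~\ref{lem:is} gives $\E[c(\tau_s)Y_s(A^*)\mid\theta,\F_s]\le J_\theta(A^*)$. Substituting in \eqref{eq:s1},
\begin{equation}\label{eq:s2}
q\,\E[J_\theta(A(\theta_t))-J_\theta(A^*)]\le\frac H{2\gamma}+\sum_{s\in I}\big(1-\E Y_s(A^*)\big).
\end{equation}

\noindent\textbf{Step 3: information gain.} This step adapts the entropy argument of \cite{rvr16,zimmert}. The function $Y_s$ is determined by $\F_{s+1}$, so $\E Y_s(A^*)=\E\langle\mu_{s+1},Y_s\rangle$. Put $\Delta_s=D_{\rm KL}(\mu_{s+1}\|\mu_s)$. The Gibbs variational inequality and $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give
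\[
-2\gamma\langle\mu_{s+1},Y_s\rangle\le\Delta_s+\log\langle\mu_s,e^{-2\gamma Y_s}\rangle\le\Delta_s-2\gamma\langle\mu_s,Y_s\rangle+2\gamma^2\langle\mu_s,Y_s^2\rangle.
\]
With $P=P_s(\tau_s)$, one has $\langle\mu_s,Y_s\rangle=P/(P+\gamma)\ge1-\gamma/P$ and $\langle\mu_s,Y_s^2\rangle\le1/P$. Since $\E[1/P]\le Z$,
\[
1-\E Y_s(A^*)\le2\gamma Z+\frac{\E\Delta_s}{2\gamma}.
\]
For every segment $s$, the number $\E\Delta_s\ge0$ is the expected entropy of $\mu_s$ minus that of $\mu_{s+1}$. Thus $\sum_{s\in I}\E\Delta_s\le H$, and the right side of \eqref{eq:s2} is at most $H/\gamma+2\gamma qZ$. Take $\gamma=\sqrt{H/(2qZ)}$.
\end{proof}

\begin{thm}\label{thm:regret}
Let Assumptions \ref{as:lip}--\ref{as:opt} hold for the class \eqref{eq:hull}. For every prior and every $t\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
R_t\le12(6L+1)\min\left\{\Big(\frac{N\log(6t)}t\Big)^{\frac1{d+2}},\ \Big(\frac{\log(N+1)}t\Big)^{\frac1{d+4}}\right\}.
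\end{equation}
\end{thm}
\begin{proof}
For $t=1$ the right side exceeds $1$. Let $t$ be in stage $j\ge1$, and put $B=B_{j-1}$ and $A(\theta)=[g^*_\theta]_B$. By \eqref{eq:round} and $B_j\ge B$,
\[
J_\theta(g_t)\le J_\theta(A(\theta_t))+4L/B,\qquad J_\theta(A(\theta))\le J_\theta(g^*_\theta)+2L/B.
\]
If $B$ satisfies \eqref{eq:B} for stage $j-1$, apply Lemma~\ref{lem:last} with $I$ equal to that stage. Its bound is at most $\sqrt{8/(9B^2)}\le1/B$, and hence
\begin{equation}\label{eq:RB}
R_t\le(6L+1)/B_{j-1}.
\end{equation}
Otherwise $B=1$, and \eqref{eq:RB} is trivial.

In both cases $B\le t$, and $2B$ violates \eqref{eq:B} for stage $j-1$, so
\begin{equation}\label{eq:viol}
(6B)^{d+2}H(2B)>2^{j-1}>t/4.
\end{equation}
The estimate $H(2B)\le mN\log(6t)$ gives $1/B\le6(4mN\log(6t)/t)^{1/(d+2)}$. The estimate $H(2B)\le4mB^2\log(N+1)$ gives $1/B\le6(m\log(N+1)/t)^{1/(d+4)}$. Since $4m\le2^{d+2}$, \eqref{eq:main} follows.
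\end{proof}

\begin{rem}
Theorem~\ref{thm:regret} contains a bound of the form \eqref{eq:old} with an arbitrarily small constant term. For $\delta>0$ put $t_\delta=(12(6L+1)/\delta)^{d+4}\log(N+1)$. Then $R_t\le\delta+e^{1-t/t_\delta}$ for all $t$ and $\delta$.

In \cite{zheng}, regret is measured through the reward $1/J$, and costs are at least $J_{\min}>0$. The rate carries over to this measure, because $J_\theta(g_t)-J_\theta(g^*_\theta)\ge-2L/B_{j-1}$ and so $\E|1/J_\theta(g_t)-1/J_\theta(g^*_\theta)|\le(10L+1)/(B_{j-1}J_{\min}^2)$.

A comparison with an optimal law outside $\G$ adds the cost gap between that law and $g_\theta^*$. The estimate of this gap in \cite{zheng} is not used here, since Maurey's argument requires the optimal law to lie in the hull.
\end{rem}

\begin{rem}\label{rem:without}
If Assumption~\ref{as:input} is dropped, omit the quantization in Proposition~\ref{prop:net}. The width is then at most $(3B)^{mN}$, and the same proof gives \eqref{eq:main} with $d=mN$ throughout.
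\end{rem}

\subsection{Optimality of the Regret Bound}
A strategy now means any randomized rule that chooses each input from all earlier observations. Put
\[
\rho_t=\min\{(N/t)^{1/(d+2)},\,t^{-1/(d+4)}\}.
\]

\begin{thm}\label{thm:lower}
For all $m,K,N\ge1$ there are a state space, a measure $\nu$, a cost $c$ and a class \eqref{eq:hull} of linear control laws with the following property. For every $t\ge1$ there is a prior on finitely many systems, with independent identically distributed disturbances and satisfying Assumptions \ref{as:lip}--\ref{as:opt} with $L=1$, under which every strategy has
\[
R_s\ge\frac{c_0\,\rho_t}{\sqrt{\log(10t)}}\qquad\text{for all }s\le t.
\]
The constant $c_0>0$ depends only on $m$ and $K$.
\end{thm}

The systems reward the input sequences in one unknown box. Inside the box, the reward oscillates with a phase given by an unknown linear function of the state, so the box is hard to detect before that function is learned. The search for a special group that contains one special expert comes from \cite{ito,chase}, where the learner is restricted or the adversary is adaptive. The oscillating phase realizes such a structure inside a convex hull, with independent segments and an unrestricted learner. Progress within a segment is hidden by a random labeling of states, as in \cite{sekhari,jia}.

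\smallskip\noindent\textbf{Construction.} Fix $t$, an integer $K'\in[1,K]$, an integer $S\ge0$ that is zero unless $K'=K$, and $\varepsilon>0$. Put
\[
d=mK',\qquad\omega=\sqrt{8\log(10t)},\qquad h=\varepsilon/\omega,\qquad\beta=h/(2mK).
\]
The state is $x=(z,\xi,\zeta,y)$. Its first three parts are independent of each other and of the inputs:
\begin{itemize}
\item $z=(z_0,\ldots,z_{K-1})$ is a clock, with $z_k=1$ at time $k$ and $z_k=0$ otherwise;
\item $\xi$ consists of at least $S$ independent fair signs at time $K-1$, and is zero at other times;
\item $\zeta(k)$ is a fresh uniform point of $[0,1)$ for $0<k<K$, and is zero otherwise.
\end{itemize}
The last part is a sign with $y(0)=1$, and the cost is $c(\tau)=(1-y(K))/2$. For $K\ge2$ the initial state is deterministic. Let $\nu_k$ be the law of $(z(k),\xi(k),\zeta(k))$ together with an independent fair sign, and let $\nu=\frac1K\sum_{k<K}\nu_k$.

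The index is $\theta=(a,\alpha,\Phi)$, with independent components chosen uniformly from the following sets.
\begin{itemize}
\item The array $a=(a_{k,i})$, $0\le k<K'$, $1\le i\le m$, lies in $[0,\frac1{2K}]^d$. Its entry $a_{K'-1,1}$ is a multiple of $16\varepsilon$, and the others are multiples of $2h$. The number of such arrays is
\begin{equation}\label{eq:M}
M\ge(4Kh)^{-(d-1)}(32K\varepsilon)^{-1}=(4Kh)^{-d}/(8\omega).
\end{equation}
\item The word $\alpha$ lies in a code $\mathcal C\subset\{0,1\}^S$. If $S<2\omega^2$, let $\mathcal C=\{0\}$ and $\kappa=0$. Otherwise let $\kappa=\omega/\sqrt S$, and let $\mathcal C$ be maximal with pairwise Hamming distances above $S/4$. Then $|\mathcal C|\ge e^{S/8}$, because a ball of radius $S/4$ has at most $2^Se^{-S/8}$ points by Hoeffding's inequality.
\item The function $\Phi:[0,1)\to\{\pm1\}$ is constant on each of $D=\lceil16(Kt)^2/\beta\rceil$ equal cells.
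\end{itemize}
Write $\alpha\cdot\xi=\sum_{l\le S}\alpha_l\xi_l$ and $\delta_{k,i}=u_i-a_{k,i}$. Define $\psi_{k,i}=(1-|\delta_{k,i}|/h)_+$, except that for $(k,i)=(K'-1,1)$
\[
\psi_{k,i}=\min\Big\{1,\Big(2-\frac{|\delta_{k,i}|}{4\varepsilon}\Big)_+\Big\}\cos\Big(\frac{\delta_{k,i}}h-\kappa\,\alpha\cdot\xi\Big).
\]
Let $\psi_k(\xi,u)=\prod_i\psi_{k,i}$ for $k<K'$, and $\psi_k=1$ for $k\ge K'$.

Put $\sigma_k=\Phi(\zeta(k))$ for $0<k<K$ and $\sigma_0=\sigma_K=1$. The evolution of $y$ is specified through the hidden sign $b(k)=\sigma_ky(k)$. Given the past and $u(k)$, the sign $b(k+1)$ is independent of $(\xi(k+1),\zeta(k+1))$. Its mean is $b(k)\psi_k(\xi(k),u(k))$ for $k<K-1$, and $\beta b(k)\psi_k(\xi(k),u(k))$ for $k=K-1$. Because the state contains the clock, this is a time-invariant transition kernel. It has the form \eqref{eq:sys} with independent uniform $v(k)$.

Finally, define the linear law
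\begin{equation}\label{eq:plant}
g^{a,\alpha}_i(x)=\sum_{k<K'}a_{k,i}z_k+\one\{i=1\}\,h\kappa\,\alpha\cdot\xi.
\end{equation}

\begin{lemma}\label{lem:hard}
Let $C_1=3072(4K)^d$, and suppose that
\begin{equation}\label{eq:cond}
\varepsilon\le1/(256K),\qquad C_1t\varepsilon^{d+2}\le S+1.
\end{equation}
Then the following statements hold.
\begin{enumerate}
\item $|J_\theta(g)-J_\theta(g')|\le\|g-g'\|$ for all control laws $g,g'$.
\item If a law $g$ depends only on $(z,\xi)$ and agrees with \eqref{eq:plant} at the reachable states with $|\kappa\,\alpha\cdot\xi|\le4\omega$, then $J_\theta(g)\le\frac12-\frac7{16}\beta$.
\item Every strategy has $\E c(\tau_s)\ge\frac12-\frac5{16}\beta$ for all $s\le t$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1: Lipschitz continuity.} Let $Q_k(x,u)$ be the expected cost when $u$ is applied in state $x$ at time $k$ and $g'$ is used afterwards. The input affects the next state only through the mean of $b(k+1)$, and the expected cost from any state before time $K$ is within $\beta/2$ of $1/2$. Each $\psi_{k,i}$ is bounded by $1$ in absolute value and is $2/h$-Lipschitz in $u_i$. Therefore, for all $k<K$,
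\[
|Q_k(x,u)-Q_k(x,u')|\le\frac\beta2|\psi_k(\xi,u)-\psi_k(\xi,u')|\le\frac{|u-u'|_1}{2mK}.
\]
Replacing $g'$ by $g$ one step at a time gives the performance difference identity \cite{kakade}
\[
J_\theta(g)-J_\theta(g')=\sum_{k<K}\E\big[Q_k(x(k),g(x(k)))-Q_k(x(k),g'(x(k)))\big],
\]
where the states are generated by $g$. The law of $x(k)$ is at most $2\nu_k$, since only the sign $y$ is controlled. Hence $|J_\theta(g)-J_\theta(g')|\le\frac1m\int|g-g'|_1d\nu\le\|g-g'\|$.

\noindent\textbf{Step 2: the good controller.} For $g$ as in statement 2), $\E y(K)=\beta\,\E\prod_k\psi_k$. By Chebyshev's inequality, $|\kappa\,\alpha\cdot\xi(K-1)|\le4\omega$ with probability at least $15/16$. On this event the product is $1$, and elsewhere it is at least $-1$. Thus $\E y(K)\ge7\beta/8$.

\noindent\textbf{Step 3: the intermediate states reveal nothing.} Consider an ideal experiment in which $\sigma_1,\ldots,\sigma_{K-1}$ are fresh fair signs in every segment. It can be coupled with the real experiment so that they agree for $t$ segments, unless two of the random points $\zeta$ fall in the same cell. This has probability at most $(Kt)^2/D\le\beta/16$. For statement 3) it suffices to prove $\E c(\tau_s)\ge\frac12-\frac\beta4$ in the ideal experiment.

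In that experiment, fix $(a,\alpha)$, the past, the learner's randomness and the current values of $\xi$ and $\zeta$. Summing over the hidden signs shows that a sequence $(y(1),\ldots,y(K))$ has probability
\[
2^{-K}\Big(1+\beta y(K)\prod_k\psi_k\Big),
\]
where the $\psi_k$ are evaluated at the inputs that the strategy chooses along this sequence. Hence $y(1),\ldots,y(K-1)$ are independent fair signs, whatever $(a,\alpha)$ is. Write $\xi_r$, $U_r$ and $y_r$ for $\xi(K-1)$, the input sequence and $y(K)$ in segment $r$. Given all earlier observations, $y_r$ has mean $\beta F_{a,\alpha}(\xi_r,U_r)$, where
\[
F_{a,\alpha}(\xi,U)=w_a(U)\cos(\vartheta_a(U)-\kappa\,\alpha\cdot\xi).
\]
Here $\vartheta_a$ and $w_a\in[0,1]$ do not depend on $\alpha$. By the spacing of the grid, the boxes $E_a=\{w_a>0\}$ are pairwise disjoint.

\noindent\textbf{Step 4: few visits do not reveal the box.} Fix $s\le t$ and consider all observations preceding $y_s$. Let $\PP_0$ be their law when all $y_r$ are fair signs. Let $\PP_a$ be their law given $a$, with $\alpha$ averaged out. Put $\ell=\lfloor8t/M\rfloor$, and let $\iota_r$ indicate that $r$ is among the first $\ell$ segments with $U_r\in E_a$. Define $\PP_a'$ like $\PP_a$, with the mean of $y_r$ multiplied by $\iota_r$. Then $d\PP_a'/d\PP_0=\bar\Lambda_{s-1}$, where
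\[
\Lambda_r(\alpha)=\prod_{l\le r}\big(1+\beta\iota_lF_{a,\alpha}(\xi_l,U_l)y_l\big),\qquad\bar\Lambda_r=\frac1{|\mathcal C|}\sum_{\alpha\in\mathcal C}\Lambda_r(\alpha).
\]
We claim that
\begin{equation}\label{eq:chi}
\E_0\bar\Lambda_{s-1}^2\le5/4.
\end{equation}
Under $\PP_0$, the process $\Lambda_r(\alpha)^2\prod_{l\le r}(1+\beta^2\iota_l)^{-1}$ is a supermartingale. Thus $\E_0\Lambda_r(\alpha)^2\le e^X$ with $X=\ell\beta^2$. By \eqref{eq:M}, \eqref{eq:cond}, $\beta\le h$ and $d\ge1$,
\[
X\le64(4K)^d\omega th^{d+2}\le\frac{64(4K)^dt\varepsilon^{d+2}}{\omega^2}\le\frac{S+1}{48\omega^2}.
\]
If $S<2\omega^2$, then $\mathcal C=\{0\}$ and $X\le1/16$, which proves \eqref{eq:chi}.

Let $S\ge2\omega^2$, so that $X\le S/16$ and $\kappa\le1$. For distinct $\alpha,\alpha'\in\mathcal C$, with $\mathrm i$ the imaginary unit,
\begin{equation}\label{eq:orth}
0\le\E e^{\mathrm i\kappa(\alpha-\alpha')\cdot\xi_r}=(\cos\kappa)^{|\alpha-\alpha'|_1}\le e^{-\kappa^2S/8}=\frac1{10t}.
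\end{equation}
Whichever input the learner chooses after seeing $\xi_r$, the form of $F_{a,\alpha}$ gives
\[
|\bar\Lambda_r-\bar\Lambda_{r-1}|\le\Big|\frac1{|\mathcal C|}\sum_\alpha\Lambda_{r-1}(\alpha)e^{\mathrm i\kappa\,\alpha\cdot\xi_r}\Big|.
\]
The numbers $\Lambda_{r-1}(\alpha)$ are nonnegative and independent of $\xi_r$, and $\bar\Lambda_r$ is a $\PP_0$-martingale. Expanding the square and using \eqref{eq:orth} yields
\[
\E_0\bar\Lambda_r^2\le\Big(1+\frac1{10t}\Big)\E_0\bar\Lambda_{r-1}^2+\frac{e^X}{|\mathcal C|}.
\]
The last term is at most $e^{-S/16}\le e^{-\omega^2/8}=1/(10t)$. Iterating from $\bar\Lambda_0=1$ gives $\E_0\bar\Lambda_{s-1}^2\le1.1\,e^{0.1}<5/4$. This proves \eqref{eq:chi}. By the Cauchy--Schwarz inequality, the total variation distance between $\PP_a'$ and $\PP_0$ is at most $1/4$.

\noindent\textbf{Step 5: most boxes receive few visits.} Let $G_a$ be the event that $U_s\notin E_a$ and at most $\ell$ earlier segments visit $E_a$. The densities of $\PP_a$ and $\PP'_a$ coincide on $G_a$, so $\PP_a(G_a)\ge\PP_0(G_a)-1/4$. The boxes are disjoint, and $M\ge8$ by \eqref{eq:M} and \eqref{eq:cond}. For each outcome, $G_a$ therefore fails for at most $1+t/(\ell+1)\le M/4$ values of $a$. It follows that $\frac1M\sum_a\PP_a(G_a)\ge1/2$. Since $F_{a,\alpha}$ vanishes outside $E_a$, we obtain $\E y_s\le\beta/2$, that is, $\E c(\tau_s)\ge\frac12-\frac\beta4$.
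\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $K'=\min\{K,N\}$ and give $\xi$ exactly $N-K'$ coordinates. For every input, use the basis functions $0,z_0,\ldots,z_{K'-1},\xi_1,\ldots,\xi_{N-K'}$. These are the components that the construction of \cite{zheng} extracts from the initial law $\sum_{k<K'}z_k+\sum_l\xi_l$ with anchor $0$. Set
\[
\varepsilon=c_1\rho_t,\qquad S=\min\{N-K',\lfloor1/(4\varepsilon^2)\rfloor\}.
\]
Then $S+1\ge\min\{N/K,1/(4\varepsilon^2)\}$. Since $t\rho_t^{d+2}\le N$ and $t\rho_t^{d+4}\le1$, condition \eqref{eq:cond} holds for a small $c_1>0$ depending only on $m$ and $K$.

The weights in \eqref{eq:plant} are nonnegative, and for each input they sum to at most $\frac12+\varepsilon\sqrt S\le1$. Hence $g^{a,\alpha}\in\G$. Statement 1) of Lemma~\ref{lem:hard} and compactness give Assumptions \ref{as:lip}--\ref{as:opt} with $L=1$. Statements 2) and 3) give $R_s\ge\beta/8=\varepsilon/(16mK\omega)$.
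\end{proof}

For fixed $m$ and $K$, Theorems \ref{thm:regret} and \ref{thm:lower} show that the worst-case number of segments needed for regret $\delta$ is $\delta^{-(d+2)}\min\{N,\delta^{-2}\}$, up to logarithmic factors in $N$ and $1/\delta$. Summing over segments shows that the optimal cumulative regret is $t\rho_t$ in the same sense.

\section{Extensions}\label{sec:ext}
\subsection{Infinite-Dimensional Function Spaces}
Say that $\G$ has entropy exponent $p>0$ if, for some $C_\G>0$ and all integers $B\ge1$, it contains a $1/B$-net with at most $\exp(C_\G B^p)$ elements.

\begin{cor}\label{cor:p}
Let $\G$ have entropy exponent $p$ in $\|\cdot\|$, and let Assumptions \ref{as:lip}--\ref{as:opt} hold. Algorithm~\ref{alg} with $d=mK$ and $H(B)=C_\G B^p$ has $R_t=O(t^{-1/(mK+p+2)})$, uniformly over priors. Conversely, for all $m$, $K$ and $p$ there is a class with entropy exponent $p$, even in $\|\cdot\|_\infty$, for which the lower bound of Theorem~\ref{thm:lower} holds with $\rho_t=t^{-1/(mK+p+2)}$ and $c_0=c_0(m,K,p)$.
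\end{cor}
\begin{proof}
Quantize the nets as in Proposition~\ref{prop:net}. The upper bound then follows from \eqref{eq:RB} and \eqref{eq:viol}.

For the lower bound take $K'=K$, and let $\xi$ be an infinite sequence of signs, stored as the binary digits of one state coordinate. Put $\varepsilon_S=S^{-1/p}/(256K)$, and let ${\rm sat}$ be the projection onto $[-1,1]$. Let $\G$ consist of the laws
\[
g_i(x)=\sum_{k<K}a_{k,i}z_k+\one\{i=1\}\,4\varepsilon_Sz_{K-1}\,{\rm sat}\Big(\frac{\alpha\cdot\xi}{4\sqrt S}\Big),
\]
with $S\ge1$, $\alpha\in\{0,1\}^S$ and $a\in[0,\frac1{2K}]^d$. For $S>B^p$ the last term is at most $1/(2B)$ in absolute value, and at most $2^{B^p+1}$ pairs $(S,\alpha)$ remain. Together with a grid for $a$, this gives entropy exponent $p$. The class is compact in $\|\cdot\|_\infty$, so minimizers exist.

The choice $S=\lceil(C_1t)^{p/(d+p+2)}\rceil$ and $\varepsilon=\varepsilon_S$ satisfies \eqref{eq:cond}. The member of $\G$ with parameters $(S,\alpha,a)$ meets statement 2) of Lemma~\ref{lem:hard}. Hence $R_s\ge\varepsilon_S/(16mK\omega)$ for all $s\le t$.
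\end{proof}

For $K=1$, this shows that the exponent listed in \cite{eldowa} cannot be improved in terms of $m$ and $p$ alone, even with independent contexts. It does not settle the particular class of Lipschitz policies considered in \cite{cggg}.

\begin{cor}\label{cor:all}
Let $\G$ be the set of all control laws, and let Assumptions \ref{as:lip} and \ref{as:opt} hold. Fix a sequence $g^0,g^1,\ldots$ that is dense in $(\G,\|\cdot\|)$. In stage $j$ of Algorithm~\ref{alg}, round to the nearest of $g^0,\ldots,g^j$. Then $R_t\to0$ for every prior.
\end{cor}
\begin{proof}
By dominated convergence, $e_j=\E\min_{l\le j}\|g^*_\theta-g^l\|$ decreases to zero. The set used in stage $j-1$ has at most $j$ elements, and hence width at most $j$. The draw $\theta_t$ has the same marginal law as $\theta$. The argument for \eqref{eq:RB} therefore gives
\[
0\le R_t\le3Le_{j-1}+\sqrt{8j\log(j+1)/2^{j-1}}
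\]
in stage $j\ge1$.
\end{proof}
In this setting both constant terms of \eqref{eq:old} disappear, although no rate is asserted.

\subsection{Regret Without a Prior}
Theorem~\ref{thm:regret} averages over the prior. The same rate can be reached for each fixed system if the posterior is replaced by the exponential weights of \cite{auer}, restarted at random times.

Draw independent $T_i$, uniform on $\{2^i,\ldots,2^{i+1}-1\}$, for $i\ge0$. Run $i$ covers the segments $T_i\le s<T_{i+1}$. Put $\Pi=\Pi_{B_i}$, $Z=(3B_i)^d$, $H=H(B_i)$, $q=2^{i+2}$ and $\eta=\sqrt{2H/(qZ)}$. In segment $s$ of the run, draw $g_s$ from
\[
\mu_s(g)\propto\exp\Big(-\eta\sum_{T_i\le r<s}\hat c_r(g)\Big),\qquad\hat c_r(g)=\frac{c(\tau_r)\one\{g\sim\tau_r\}}{\mu_r\{g':g'\sim\tau_r\}},\qquad g\in\Pi.
\]

\begin{prop}\label{prop:freq}
Under the hypotheses of Theorem~\ref{thm:regret}, this strategy satisfies \eqref{eq:main} for every fixed $\theta$, with $6L+1$ replaced by $2L+2$.
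\end{prop}
\begin{proof}
Let run $i$ continue for $q$ segments. The standard exponential weights inequality for nonnegative losses states that, for every $g\in\Pi$,
\[
\sum_s\big(\langle\mu_s,\hat c_s\rangle-\hat c_s(g)\big)\le\frac H\eta+\frac\eta2\sum_s\langle\mu_s,\hat c_s^2\rangle.
\]
By Lemma~\ref{lem:is}, $\hat c_s$ is conditionally unbiased and $\E\langle\mu_s,\hat c_s^2\rangle\le Z$. Let $r_i(l)\ge0$ be the expected excess cost over $\min_\Pi J_\theta$ at $l$ segments after the start of the run. It does not depend on the restart times. If $B_i$ satisfies \eqref{eq:B} for stage $i$, then
\[
\sum_{0\le l<q}r_i(l)\le\sqrt{2qZH}\le2^i/B_i.
\]
Let $t$ be in stage $j\ge1$. It belongs to run $j-1$ or run $j$, and $\PP(T_i=t-l)\le2^{-i}$. Together with \eqref{eq:round}, this bounds its regret by
\[
\frac{2L}{B_{j-1}}+\sum_{i=j-1}^j2^{-i}\sum_{0\le l<2^{i+2}}r_i(l)\le\frac{2L+2}{B_{j-1}}.
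\]
If \eqref{eq:B} has no solution for stage $j-1$, the bound $(2L+2)/B_{j-1}$ is trivial. Conclude as in Theorem~\ref{thm:regret}.
\end{proof}
A lower bound under a prior also bounds the worst case over systems. Thus $\rho_t$ is the minimax rate, up to logarithms, in both the Bayesian and the frequentist sense.

\subsection{Computational Complexity}
The bounds count segments and say nothing about running time. Algorithm~\ref{alg} requires a posterior draw, a minimization over $\G$ and a search in a net with up to $e^{H(B)}$ points. The strategy of Proposition~\ref{prop:freq} stores one weight for each point of the net. No efficient implementation for general systems is claimed.

\section{Conclusion}\label{sec:concl}
For control laws in a convex hull, the optimal regret in segment $t$ is $\min\{(N/t)^{1/(d+2)},t^{-1/(d+4)}\}$ up to logarithmic factors, where $d=m\min\{K,N\}$. TS with rounding attains this rate in every segment and for every prior. When there are many basis functions, the exponent is set by the number of input values in a segment, and the state dimension plays no role in it. Closing the logarithmic gap, treating unbounded costs and finding efficient implementations remain open.

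\end{document}
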